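\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Proving the Robustness of Singular Pooling\\ by Closing the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Singular Pooling (RS-Pool) represents a graph by the dominant right singular vector of its node embeddings. Ennadir, Smirnov, Abbahaddou, Cao and Lutzeyer bounded how far a feature attack on a Graph Convolutional Network (GCN) can move this representation. Their argument uses an earlier expansion over walks, Wedin's $\sin\Theta$ theorem and a trigonometric computation. We give a short, self-contained proof of the same bound, with the same constant, that uses no perturbation theorem and no angles. It rests on one observation: a dominant singular pair remains dominant when its singular value is lowered to the second one. The proof also closes two gaps in the original argument and passes through a stronger estimate. Its first step gives the companion bounds for Sum, Average and Max pooling.
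\end{abstract}

\section{Introduction}

A Graph Neural Network that classifies whole graphs must compress its node embeddings into a single vector. This pooling step determines how much of an adversarial perturbation reaches the classifier. Ennadir et al.~\cite{rspool} quantified the effect for Sum, Average and Max pooling (their Theorem~4.2) and then introduced RS-Pool. Their main result, Theorem~5.1, bounds the adversarial risk of a GCN with RS-Pool in terms of the weight norms, the normalized walks of the graph and the gap $\sigma_1-\sigma_2$ of the clean embedding matrix.

The appeal of this guarantee is that it involves only the clean gap, which the attacker cannot influence. This is also the delicate point of its proof, because Wedin's theorem compares a clean singular value with a perturbed one. We avoid that comparison by treating dominant singular pairs as maximizers of linear functions.

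This note makes three contributions. First, we prove the RS-Pool theorem using only the singular value decomposition (SVD) and the triangle and Cauchy--Schwarz inequalities. Second, we obtain the three flat pooling bounds from the first step of that proof. Third, we show that the constant in the pointwise RS-Pool bound cannot be lowered, although its dependence on the walks can be improved. Our two theorems carry the same numbers as in~\cite{rspool}, and their complete proofs are in Appendices~\ref{app:flat} and~\ref{app:rs}.

\section{Related Work}

Bounds on the sensitivity of a GCN~\cite{kipf} in terms of normalized walks are due to Abbahaddou et al.~\cite{gcorn}, who expand the network into nested sums over neighborhoods. Both GCN theorems of~\cite{rspool} import their node-level estimate. We reprove it by writing the same propagation idea as a vector recursion. We know of no earlier proof of the RS-Pool theorem other than the one in~\cite{rspool}.

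On the matrix side, the classical tools are the theorems of Davis and Kahan~\cite{dk} and Wedin~\cite{wedin}. O'Rourke, Vu and Wang~\cite[Theorem~4 of the arXiv version]{ovw} combine Wedin's theorem, Weyl's inequality and a case distinction to obtain $\sin\theta\le 2\norm{H-H'}/(\sigma_1-\sigma_2)$ for the angle between the dominant singular vectors of $H$ and $H'$. Yu, Wang and Samworth~\cite{yws} obtain bounds involving only the clean spectrum by passing to Gram matrices. Our tightness example is adapted from theirs.

Closest to our argument is the curvature lemma of Vu and Lei~\cite{vulei}. For a positive semidefinite matrix, it bounds the loss in the Rayleigh quotient from below by half the eigengap times the squared Frobenius distance between rank-one projectors. They combine it with the optimality of the perturbed maximizer. Gao, Ma and Zhou~\cite{gmz} use a rectangular version in canonical correlation analysis. Our matrix step follows this strategy, and we claim no priority for the strategy or for the resulting matrix inequality. What we add is its derivation by closing the gap, together with a degree count showing that it delivers the exact constant of~\cite{rspool}.

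\section{Preliminaries}

\textbf{Notation and Setup.}
We work with a simple undirected graph $G=(V,E)$ having $n$ nodes, $m$ edges, adjacency matrix $A$ and features $X\in\mathbb{R}^{n\times d_0}$. The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices. We write $\ip{B}{C}=\operatorname{tr}(B^\top C)$, with associated norm $\norm{\cdot}_F$, and $B_u$ for row $u$ of $B$. Inequalities between vectors are entrywise.

\textbf{Message Passing.}
Put $c_u=1+\deg(u)$. Let $\hat A_{uz}=(c_uc_z)^{-1/2}$ if $z$ is $u$ or a neighbor of $u$, and $\hat A_{uz}=0$ otherwise. A GCN with $L\ge1$ layers computes
\[
H^{(0)}=X,\qquad H^{(\ell)}=\phi^{(\ell)}\bigl(\hat A H^{(\ell-1)}W^{(\ell)}\bigr),\qquad H=H^{(L)}\in\mathbb{R}^{n\times d_L},
\]
where, as in~\cite{rspool}, the activations $\phi^{(\ell)}$ are $1$-Lipschitz maps applied to each row. We abbreviate
\[
M=\prod_{\ell=1}^L\norm{W^{(\ell)}},\qquad \hat w=\hat A^{L-1}\one .
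\]
Thus $\hat w_u$ is the total normalized weight of the walks of length $L-1$ from $u$.

\textbf{Pooling Operation.}
The model output is $f(A,X)=\mathrm{POOL}(H)$. Sum, Average and Max pooling take the sum, mean and maximum of each column of $H$. RS-Pool is recalled in Section~\ref{sec:rs}.

\section{On the Robustness of Flat Pooling}

We first specify the attack model, and then state the bounds for the three classical readouts.

\subsection{Pointwise and Expected Robustness}

A feature attack with budget $\epsilon$ keeps the graph and replaces $X$ by some $X'$ with $\norm{X-X'}\le\epsilon$. A prime marks any quantity computed from $X'$.

\begin{definition}[Expected Robustness~\cite{rspool}]
The model $f$ is $(\epsilon,\gamma)$-robust if $\mathbb{E}\,\norm{f(A,X)-f(A,X')}\le\gamma$, where the expectation is over the input and its perturbation.
\end{definition}

The constants $\gamma$ of~\cite{rspool} depend on the clean input. We prove each of them as a \emph{pointwise} bound, valid for every admissible $X'$. Averaging gives $(\epsilon,\gamma)$-robustness at that input under any distribution of perturbations. For a random input it bounds the risk by $\mathbb{E}\gamma$, and hence by any uniform bound on $\gamma$.

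\subsection{On the Bounds for Sum, Average and Max Pooling}

\begin{theorem}\label{thm:flat}
For a GCN with $L$ layers, every feature attack with budget $\epsilon$ satisfies $\norm{f(A,X)-f(A,X')}\le\gamma$, so that $f$ is $(\epsilon,\gamma)$-robust, where:
\begin{itemize}
\item for Max pooling, $\gamma=\sqrt{\min\{n,d_L\}}\;M\epsilon\,\max_{u}\hat w_u$;
\item for Sum pooling, $\gamma=M\epsilon\sum_{u}\hat w_u$;
\item for Average pooling, $\gamma=\frac1n M\epsilon\sum_{u}\hat w_u$.
\end{itemize}
\end{theorem}

All three bounds come from the node-level estimate
\begin{equation}\label{eq:node}
\norm{H_u-H'_u}\le M\epsilon\,\hat w_u\qquad(u\in V).
\end{equation}
The simplification here is modest. A recursion replaces the expansion over walks, and a single estimate for Max pooling replaces the two used in~\cite{rspool}.

\section{Robustness of Singular Pooling Through Gap Closing}\label{sec:rs}

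For a fixed $\tau>0$, RS-Pool outputs $\tau v$, where $v$ is a unit dominant right singular vector of $H$. Such a vector is determined at best up to sign. As in the proof in~\cite{rspool}, the clean and attacked vectors are oriented so that $\ip{v}{v'}\ge0$. For ReLU networks this is achieved by always choosing a nonnegative vector (Appendix~\ref{app:conv}).

\begin{theorem}\label{thm:rs}
Let $f$ be a GCN with $L$ layers followed by RS-Pool, and let $\sigma_1>\sigma_2$ be the two largest singular values of the clean matrix $H$. Every feature attack with budget $\epsilon$ satisfies
\begin{equation}\label{eq:main}
\norm{f(A,X)-f(A,X')}\;\le\;\frac{2\tau M\epsilon}{\sigma_1-\sigma_2}\Bigl(\sum_{u}\hat w_u^2\Bigr)^{1/2}\;\le\;\gamma:=\frac{\sqrt2\,\tau M\epsilon}{\sigma_1-\sigma_2}\sum_{u}\hat w_u^2 .
\end{equation}
In particular, $f$ is $(\epsilon,\gamma)$-robust.
\end{theorem}

The constant $\gamma$ is exactly that of~\cite[Theorem~5.1]{rspool}. The budget need not be small, and the dominant singular value of $H'$ need not be simple. The middle expression in~\eqref{eq:main} improves on $\gamma$: on a regular graph $\hat w=\one$, so it is smaller by the factor $\sqrt{n/2}$.

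The idea of the proof is as follows. Let $\sigma_1Z$ be the leading term in the SVD of $H$. Among rank-one matrices of unit norm, $Z$ maximizes the inner product with $H$, and it still does so with $H-(\sigma_1-\sigma_2)Z$. Adding this optimality inequality to the one for $H'$ gives
\begin{equation}\label{eq:matrix}
(\sigma_1-\sigma_2)\,\norm{v-v'}\le 2\,\norm{H-H'}_F .
\end{equation}
The theorem then follows from~\eqref{eq:node} and the degree count $\sum_u\hat w_u^2\ge2$.

Since $\norm{v-v'}^2=2-2\ip{v}{v'}\le2$, we also recover~\cite[Corollary~5.2]{rspool}, with $\sqrt2\tau$ in place of $2\tau$.

\begin{corollary}
The model of Theorem~\ref{thm:rs} is $(\epsilon,\min\{\gamma,\sqrt2\,\tau\})$-robust.
\end{corollary}

\textbf{On the Tightness of the Bound.}
Take two isolated nodes, identity weights and ReLU activations. For $0<\eta<1$, let
\[
H=X=\operatorname{diag}(3,1),\qquad H'=X'=\operatorname{diag}(2-\eta,2+\eta),\qquad \epsilon=1+\eta .
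\]
Then $v=e_1$ and $v'=e_2$, so the output moves by $\sqrt2\tau$. Both bounds in~\eqref{eq:main} equal $\sqrt2\tau(1+\eta)$. Letting $\eta\to0$ shows that neither numerical constant in~\eqref{eq:main} can be decreased.

\textbf{Comparison with the Original Proof.}
After importing~\eqref{eq:node}, the proof in~\cite{rspool} introduces the principal angle $\theta$, invokes Wedin's theorem, and converts $\sin\theta$ into a distance through half-angle identities. The short proof of~\eqref{eq:matrix} replaces all of this, including the proof of Wedin's theorem.

Two steps of the original also need repair. Wedin's theorem is used there in the form $\sin\theta\le\norm{H-H'}/(\sigma_1-\sigma_2)$, which in the example above would read $1\le(1+\eta)/2$. In addition, $(\sum_u\hat w_u^2)^{1/2}$ is replaced by $\sum_u\hat w_u^2$ without justification. Substituting the correct inequality from~\cite{ovw} adds Weyl's inequality and a case distinction to the argument, and doubles its constant. Absorbing that factor in the last step would require $\sum_u\hat w_u^2\ge4$, which fails for an edge or a triangle. Our proof needs only $\sum_u\hat w_u^2\ge2$, which holds for every graph with at least two nodes.

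\section{Conclusion}

The robustness guarantee for RS-Pool follows from a recursion on row norms, the sum of two optimality inequalities and the handshake identity. This route gives the published constant without matrix perturbation theory, and it replaces the sum of squared walk weights by a multiple of its square root.

\textbf{Limitations.}
Like the original theorem, ours concerns feature attacks, a fixed $\tau$ and exact singular vectors with aligned signs. It does not cover structural attacks or the error of a truncated power iteration. We do not treat the separate bounds of~\cite{rspool} for Graph Isomorphism Networks.

\appendix

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

\begin{proof}
\textbf{Node level.}
Let $\Delta^{(\ell)}=H^{(\ell)}-H'^{(\ell)}$ and $r^{(\ell)}_u=\norm{\Delta^{(\ell)}_u}$. As the activations are $1$-Lipschitz,
\[
r^{(\ell)}_u\le\norm{W^{(\ell)}}\;\norm{\hat A_u\Delta^{(\ell-1)}} .
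\]
The row $\hat A_u$ has $c_u$ nonzero entries, each at most $c_u^{-1/2}$, so $\norm{\hat A_u}\le1$ and $r^{(1)}\le\norm{W^{(1)}}\,\epsilon\one$. For the later layers, the triangle inequality gives $r^{(\ell)}\le\norm{W^{(\ell)}}\,\hat A r^{(\ell-1)}$. Since $\hat A$ has nonnegative entries, iterating yields $r^{(L)}\le M\epsilon\,\hat w$, which is~\eqref{eq:node}.

\textbf{Sum and Average pooling.}
Sum~\eqref{eq:node} over $u$ and apply the triangle inequality. For the average, divide by $n$.

\textbf{Max pooling.}
Write $\Delta=H-H'$. For each column $j$, choose a node $u_j$ maximizing $|\Delta_{uj}|$. The maximum of that column moves by at most $|\Delta_{u_jj}|$. The set $T$ of chosen nodes has at most $\min\{n,d_L\}$ elements, so
\[
\norm{f(A,X)-f(A,X')}^2\le\sum_j\Delta_{u_jj}^2\le\sum_{u\in T}\norm{\Delta_u}^2\le\min\{n,d_L\}\bigl(M\epsilon\max_u\hat w_u\bigr)^2. \qedhere
\]
\end{proof}

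\section{Proof of Theorem~\ref{thm:rs}}\label{app:rs}

\begin{proof}
\textbf{Closing the gap.}
Let $p,p'$ be unit left singular vectors paired with $v,v'$. Put $Z=pv^\top$, $Z'=p'v'^\top$ and $g=\sigma_1-\sigma_2$. Subtracting $gZ$ from $H$ only replaces $\sigma_1$ by $\sigma_2$ in its SVD, so $\norm{H-gZ}=\sigma_2$. Since $\ip{B}{xy^\top}=x^\top By\le\norm{B}$ for unit vectors $x,y$,
\[
\ip{H-gZ}{Z'}\le\sigma_2=\ip{H-gZ}{Z},\qquad \ip{H'}{Z}\le\norm{H'}=\ip{H'}{Z'} .
\]
Adding these inequalities and using $\norm{Z}_F=\norm{Z'}_F=1$, we get
\[
\tfrac g2\norm{Z-Z'}_F^2=g\ip{Z}{Z-Z'}\le\ip{H-H'}{Z-Z'}\le\norm{H-H'}_F\,\norm{Z-Z'}_F .
\]
Because $\ip{v}{v'}\ge0$, we have $\ip{Z}{Z'}=\ip{p}{p'}\ip{v}{v'}\le\ip{v}{v'}$, that is, $\norm{v-v'}\le\norm{Z-Z'}_F$. This proves~\eqref{eq:matrix}. By~\eqref{eq:node}, $\norm{H-H'}_F\le M\epsilon\norm{\hat w}$, and the first inequality of~\eqref{eq:main} follows.

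\textbf{Counting degrees.}
Consider the usual square-root-degree eigenvector, scaled as $s_u=\sqrt{c_u/(1+m)}$. It satisfies $s\le\one$, since $\deg(u)\le m$, and $\hat As=s$, since $(\hat As)_u$ is a sum of $c_u$ terms equal to $s_u/c_u$. Hence $\hat w=\hat A^{L-1}\one\ge s$. As $H$ has two singular values, $n\ge2$, and so
\[
\norm{\hat w}^2\ge\norm{s}^2=\frac{n+2m}{1+m}\ge2 .
\]
Therefore $2\norm{\hat w}\le\sqrt2\,\norm{\hat w}^2$, which is the second inequality of~\eqref{eq:main}.
\end{proof}

\section{On the Conventions in the Statements}\label{app:conv}

The proofs above do not use this appendix. It explains the sign convention, and checks that the published bounds also hold under other readings of~\cite{rspool}.

\textbf{Signs.}
If $H$ has nonnegative entries, as it does after a ReLU, then $\norm{H|v|}\ge\norm{Hv}$, where $|v|$ is taken entrywise. A nonnegative dominant vector therefore exists, and always choosing one ensures $\ip{v}{v'}\ge0$.

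For general activations, no sign rule depending on $H$ alone can give the pointwise bound. Take two isolated nodes, identity weights and activations, and $H_t=X_t=x_tx_t^\top$ with $x_t=(\cos t,\sin t)^\top$. The gap is always $1$, so the bound would make the selected vector $\pm x_t$ continuous in $t$. Its sign would then be constant, which is impossible because $H_\pi=H_0$ and $x_\pi=-x_0$.

\textbf{Walk length.}
If walks are counted with one edge per layer, then $\hat w=\hat A^L\one$. Starting the recursion of Appendix~\ref{app:flat} from $r^{(0)}\le\epsilon\one$ gives~\eqref{eq:node} for this vector, and the remaining steps are unchanged. This version needs only that each row of $X-X'$ has norm at most $\epsilon$.

\textbf{A single row or column.}
One may extend the statement to $\min\{n,d_L\}=1$ by setting $\sigma_2=0$. If $d_L=1$, then $v=v'$. If $n=1$, then $\hat w=1$, $H=\pm\sigma_1v^\top$, and $H'$ is a multiple of $v'^\top$. Hence
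\[
(M\epsilon)^2\ge\norm{H-H'}^2\ge\sigma_1^2\bigl(1-\ip{v}{v'}^2\bigr)\ge\tfrac12\sigma_1^2\norm{v-v'}^2 ,
\]
and the bound $\gamma$ holds again.

\textbf{Directed graphs.}
Suppose that neighbors and degrees refer to outgoing edges. Only the degree count needs adjusting. With $c=\max_uc_u$ and $s_u=\sqrt{c_u/c}$, the same argument gives $\norm{\hat w}^2\ge\sum_uc_u/c$. The integer $\sum_uc_u$ is at least $c+n-1\ge2c-1$. It is therefore at least $2c$, unless one node has $c_u=n$ and all others have $c_u=1$. In that case the row sums of $\hat A$ are $1$ and $1/n+(n-1)/\sqrt n\ge1$, so $\hat w\ge\one$ and $\norm{\hat w}^2\ge n\ge2$.

\end{document}
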